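\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\DD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Large deviation optimality of the accelerated weight histogram algorithm and the necessity of learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended ensemble algorithms divide their effort among several Gibbs measures whose free energies are unknown. Parallel tempering and infinite swapping do so by exchanging parameters between replicas, whereas the accelerated weight histogram (AWH) algorithm learns the free energies along one trajectory. In this paper the optimal large deviation rate for a given division of effort is identified, for reversible dynamics on a finite state space. The AWH algorithm with gain $n^{-\alpha}$, $0<\alpha<1$, attains it for all sufficiently small errors in ergodic averages and free energy differences. A localized version of the algorithm satisfies a full large deviation principle with the optimal rate function. Unless the Gibbs measures all coincide, no consistent algorithm with finite memory does. In particular, one learning trajectory is at least as efficient as infinite swapping with any number of replicas, can be better by an arbitrarily large factor, and matches the limit of infinitely many replicas. The proof rests on viewing the weight histogram update as a calibrated forecast.
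\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:gibbs}
p_\lambda(x)=\exp\{-E(x,\lambda)+F(\lambda)\},\qquad x\in\X,\ \lambda\in\LL,
\end{equation}
be Gibbs measures with known energies $E$ and unknown free energies $F$. The parameter $\lambda$ may be a temperature, a coupling constant or the position of a restraint. The quantities to be computed are expectations under $p_\lambda$ and differences $F(\lambda)-F(\sigma)$. For each $\lambda$ a Markov process with invariant distribution $p_\lambda$ is available, but it may mix slowly.

An extended ensemble algorithm lets the parameter vary during the simulation, and aims to spend a prescribed fraction $\rho(\lambda)$ of its effort at $\lambda$. There are two common ways to achieve this without knowing $F$. Parallel tempering \cite{SW86} runs several replicas and lets them exchange parameters. The Wang--Landau algorithm \cite{WL01} and the accelerated weight histogram (AWH) algorithm \cite{L12,LLH14} run one trajectory and learn $F$ as they go.

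Large deviations of empirical measures are a principal tool for algorithms of the first kind. Dupuis, Liu, Plattner and Doll \cite{DLPD12} showed that the rate function of parallel tempering increases with the swap rate, which led them to the infinite swapping algorithm. Its properties and design are studied further in \cite{DDN18,DW22}. The analogous result for simulated tempering with fixed weights is in \cite{MLLV19}. In view of the difficulty of such calculations, Hult and Wu \cite{HW21} expressed the belief that complex models require a learning mechanism, and proved almost sure convergence of the AWH algorithm and of its adaptive ergodic averages. This raises the question of how learning compares with swapping under the large deviation criterion, and whether either is optimal.

The existing theory of learning algorithms mostly concerns convergence and asymptotic variance, see \cite{FJKLS15,T17,P21}. In \cite{P21} it is shown that estimating free energies on the fly can reduce the variance. A sample path large deviation principle for stochastic approximations, over bounded time intervals of the limit ODE, is proved in \cite{HLNW25}. For chains that interact with their own empirical measure, \cite{BWZ25} obtains a rate function in the form of a discounted control problem. To our knowledge neither the optimal rate nor a comparison with infinite swapping has been obtained.

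In this paper it is shown that learning is necessary and sufficient for the optimal rate. For $f\ge0$ let $\mu^f_\lambda$ be the probability measure proportional to $fp_\lambda$, and let $I_\lambda$ be the Donsker--Varadhan rate function at $\lambda$. The optimal rate function $J$ is the largest convex function such that
\[
J(\zeta^f)\le\sum_{\lambda}\rho(\lambda)I_\lambda(\mu_\lambda^f)\quad\text{for all }f,
\qquad\text{where }\zeta^f(x,\lambda)=\rho(\lambda)\mu^f_\lambda(x).
\]
There are three main results.
\begin{itemize}
\item No consistent algorithm has smaller exponential moments, or a larger convex rate function, than those given by $J$. This holds for any number of replicas and any rule for exchanging or learning (Theorem \ref{thm:bound}).
\item A localized AWH algorithm satisfies the large deviation principle with rate function $J$ (Theorem \ref{thm:ldp}). The usual AWH update with gain $n^{-\alpha}$, $0<\alpha<1$, does the same when $|\LL|=2$. For every $\LL$ it has the best possible exponent for small errors in ergodic averages and free energy differences (Theorem \ref{thm:awh} and Corollary \ref{cor:small}).
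\item In every model where the $p_\lambda$ are not all equal, every consistent algorithm with finite memory is strictly suboptimal (Theorem \ref{thm:nec}). The rate function of infinite swapping tends to $J$ as the number of replicas grows (Theorem \ref{thm:ins}).
\end{itemize}
The differences can be large. Infinite swapping, simulated tempering with the exact free energies, and the AWH algorithm with its customary gain $1/n$ can each fall short by an arbitrarily large factor.

The main idea concerns what a learning rule does on atypical trajectories. Suppose that along every trajectory the weight histogram is flat, also when it is restricted to the times at which the design parameter is near a given value. Then any function of the design parameter can be used as a Lagrange multiplier for flatness at no exponential cost, and a minimax argument produces $J$. In the theory of forecasting this property is called calibration \cite{FV98,KF08}, and the localization used to obtain it adapts the kernel method of \cite{VTS05}. The bound for general algorithms uses Bahadur's change of measure \cite{B60}. The limit of many replicas follows the de Finetti approach to mean field ground states, see \cite{K12}.

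As in \cite{HW21} the spaces are finite. In contrast to \cite{HW21}, and as in \cite{DDN18}, time is continuous and the dynamics are reversible. The results are asymptotic in time for a fixed model, and no claim is made about how soon the asymptotic regime is reached.

Section \ref{sec:alg} describes the algorithms. Section \ref{sec:bound} identifies $J$ and proves the general bound. Section \ref{sec:ldp} treats the AWH algorithm, and Section \ref{sec:nec} treats algorithms with finite memory and gives examples. The standard results that are used are collected in the Appendix.

\section{Extended Ensemble Algorithms}\label{sec:alg}

The sets $\X$ and $\LL$ are finite with at least two elements, and the energies are finite. The probability vectors on a finite set $S$ are denoted by $\PP(S)$. The Euclidean pairing is written $\ip{\cdot}{\cdot}$, and $\mu(\phi)=\ip{\phi}{\mu}$. A target distribution $\rho\in\PP(\LL)$ with positive entries is fixed throughout. Positive constants $c,C$ may depend on the model and the algorithm.

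For each $\lambda$, let $q_\lambda(x,y)$, $x\ne y$, be the rates of an irreducible jump process that is reversible with respect to $p_\lambda$. An example is a Metropolis kernel applied at the times of a Poisson process. Its generator and Dirichlet form are
\begin{align*}
A_\lambda u(x)&=\sum_yq_\lambda(x,y)(u(y)-u(x)),\\
\DD_\lambda(u)&=\frac12\sum_{x,y}p_\lambda(x)q_\lambda(x,y)(u(y)-u(x))^2,
\end{align*}
and $I_\lambda(\mu)=\DD_\lambda(\sqrt{\mu/p_\lambda})$. Since $(\sqrt v-\sqrt w)^2$ is convex in $(v,w)$, both $f\mapsto\DD_\lambda(\sqrt f)$ and $I_\lambda$ are convex and continuous.

An \emph{algorithm} consists of $M\ge1$ walkers $X^1,\dots,X^M$ with given initial states, and weights $\omega^i_t\in\PP(\LL)$. The weights are arbitrary predictable functions of the paths of the walkers and of an independent source of randomness. Walker $i$ jumps from $x$ to $y$ with intensity
\begin{equation}\label{eq:intensity}
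\frac1M\sum_\lambda\omega^i_t(\lambda)q_\lambda(x,y).
\end{equation}
The factor $1/M$ ensures that time measures the total simulation effort. Computing the weights is not charged. The output is the weighted empirical measure
\[
\zeta_T(x,\lambda)=\frac1{MT}\sum_{i=1}^M\int_0^T1\{X^i_t=x\}\,\omega^i_t(\lambda)\,dt .
\]

\subsection{Estimators and consistency}

An expectation $p_\lambda(\psi)$ is estimated by $\mu_{T,\lambda}(\psi)$, where $\mu_{T,\lambda}$ is $\zeta_T(\cdot,\lambda)$ normalized to have mass one. For the AWH algorithm this is the adaptive ergodic average of \cite{HW21}. For $a\in\PP(\LL)$ put $m^a_T=\sum_\lambda a(\lambda)\mu_{T,\lambda}$. For a design parameter $\theta\in\R^\LL$ let
\[
p(\lambda|x,\theta)=\frac{e^{\theta(\lambda)-E(x,\lambda)}}{\sum_\sigma e^{\theta(\sigma)-E(x,\sigma)}} .
\]
Adding a constant to $\theta$ has no effect, so $\theta$ is taken in $B=\{b\in\R^\LL:\ip b\rho=0\}$. Norms and gradients on $B$ refer to the inner product $(b,b')_\rho=\sum_\lambda\rho(\lambda)b(\lambda)b'(\lambda)$.

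Free energies are estimated, up to a constant, by the multistate Bennett acceptance ratio estimator \cite{SC08}. This is $\hat F_T=\theta-\log\rho$, where $\theta\in B$ solves
\begin{equation}\label{eq:mbar}
\sum_xm^\rho_T(x)\,p(\lambda|x,\theta)=\rho(\lambda),\qquad\lambda\in\LL .
\end{equation}
The solution minimizes $\sum_xm^\rho_T(x)\log\sum_\sigma e^{\theta(\sigma)-E(x,\sigma)}$, which is strictly convex and coercive on $B$. It is therefore unique and continuous in $m_T^\rho$.

Optimality is only meaningful among algorithms that do not have the answer built in. For $f:\X\to[0,\infty)$, not identically zero, let
\[
\mu^f_\lambda=\frac{fp_\lambda}{p_\lambda(f)},\qquad\zeta^f(x,\lambda)=\rho(\lambda)\mu^f_\lambda(x),
\]
and write $\zeta_*$ for $\zeta^f$ with $f$ constant. If $f>0$, the \emph{tilted model} has energies $E(x,\lambda)-\log f(x)$, free energies $F(\lambda)-\log p_\lambda(f)$, and rates $q_\lambda(x,y)\sqrt{f(y)/f(x)}$. These rates are reversible with respect to $\mu^f_\lambda$. Let $\Pb^f$ be the law of the algorithm when they replace $q_\lambda$ in \eqref{eq:intensity}, while the rule that computes the weights is unchanged.

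\begin{definition}
An algorithm is \emph{consistent} if $\zeta_T\to\zeta^f$ in $\Pb^f$-probability for every $f>0$.
\end{definition}

Tilting changes the density of states but not the differences $E(x,\lambda)-E(x,\sigma)$. An algorithm is therefore consistent if its weights use only these differences and it converges to the correct limit in every model.

\subsection{Parallel tempering and infinite swapping}

Suppose that each $M\rho(\lambda)$ is an integer, and let $\lambda_1,\dots,\lambda_M$ list each $\lambda$ that many times. In parallel tempering the walkers carry these parameters, the weights are point masses, and Metropolis exchanges along a connected graph are attempted at Poisson times. In infinite swapping \cite{DLPD12} the exchanges are averaged out. At the configuration $(x_1,\dots,x_M)$ the weights are
\begin{equation}\label{eq:ins}
\omega^i(\lambda)=\frac{\sum_{\pi:\lambda_{\pi(i)}=\lambda}\prod_kp_{\lambda_{\pi(k)}}(x_k)}{\sum_\pi\prod_kp_{\lambda_{\pi(k)}}(x_k)},
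\end{equation}
where $\pi$ ranges over permutations. Both algorithms are consistent by the ergodic theorem, since $F$ and $f$ cancel from \eqref{eq:ins} and from the exchange probabilities. Both have the following property, which is the sense in which they do not learn.

\begin{definition}
An algorithm has \emph{finite memory} if the walkers and their weights are functions of an irreducible time-homogeneous Markov process on a finite set.
\end{definition}

\subsection{The AWH algorithm and its localization}

There is now one walker, and there are deterministic update times $0=t_0<t_1<\dots$ tending to infinity. For $t\in(t_n,t_{n+1}]$ the design parameter is $\vartheta_t=\theta_n$ and the weights are $\omega_t=p(\cdot|X_{t-},\theta_n)$. With $\tau_n=t_{n+1}-t_n$, the normalized weight histogram of the $n$th batch is
\[
h_n=\frac1{\tau_n}\int_{t_n}^{t_{n+1}}\omega_t\,dt .
\]
The \emph{AWH algorithm with exponent $\alpha\in(0,1]$} has constant batch length and the update
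\begin{equation}\label{eq:awh}
\theta_{n+1}(\lambda)=\theta_n(\lambda)-\log\Big(1-\varepsilon_n+\varepsilon_n\frac{h_n(\lambda)}{\rho(\lambda)}\Big)+c_n,\qquad\varepsilon_n=(n+1)^{-\alpha},
\end{equation}
where the constant $c_n$ keeps $\theta_{n+1}$ in $B$. The update in \cite{HW21} is the case $\alpha=1$. No projection onto a bounded set is used.

In the \emph{localized AWH algorithm}, a past batch counts only to the extent that it was run with a similar design parameter. Fix $\varepsilon,\gamma>0$, let $\tau_n=(n+1)^\gamma$, and put
\[
V_k=\tau_k\Big(\frac{h_k}\rho-1\Big)\in B,\qquad
W_n(\theta)=\sum_{k<n}\kappa(\theta,\theta_k)V_k,\qquad
\kappa(\theta,\theta')=e^{-|\theta-\theta'|^2/2}.
\]
Then $\theta_n\in B$ is chosen so that
\begin{equation}\label{eq:local}
\Big|\theta_n+\frac{\varepsilon}{\tau_n}W_n(\theta_n)\Big|<1 .
\end{equation}
Since $W_n$ is bounded and continuous, Brouwer's theorem gives a point where the left side vanishes. One may thus take the first solution of \eqref{eq:local} in a fixed countable dense set. With $\kappa\equiv1$ and constant batch length, the exact solutions would satisfy $\theta_{n+1}=\theta_n+\varepsilon(1-h_n/\rho)$, which is \eqref{eq:awh} linearized and with constant gain.

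\section{A Bound for All Consistent Algorithms}\label{sec:bound}

\subsection{Identification of the rate function}

Define
\[
j(f)=\sum_\lambda\rho(\lambda)I_\lambda(\mu^f_\lambda)=\sum_\lambda\rho(\lambda)\frac{\DD_\lambda(\sqrt f)}{p_\lambda(f)} .
\]
Both $j(f)$ and $\zeta^f$ are continuous and invariant under scaling of $f$, so $f$ may be restricted to the compact set $\PP(\X)$, on which $f\mapsto\zeta^f$ is injective. Let $\MM$ be its image. For $g:\X\times\LL\to\R$ put
\begin{equation}\label{eq:Gamma}
\Gamma(g)=\max_f\{\ip g{\zeta^f}-j(f)\},\qquad J(\zeta)=\sup_g\{\ip g\zeta-\Gamma(g)\}.
\end{equation}
With $g_\lambda=g(\cdot,\lambda)$ and the concave function $R_\lambda(\mu)=\mu(g_\lambda)-I_\lambda(\mu)$, this reads
\begin{equation}\label{eq:GammaR}
\Gamma(g)=\max_f\sum_\lambda\rho(\lambda)R_\lambda(\mu_\lambda^f).
\end{equation}

\begin{lemma}\label{lem:J}
\textup{(a)} With the minimum taken over finite convex combinations,
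\begin{equation}\label{eq:Jmix}
J(\zeta)=\min\Big\{\sum_ia_i\,j(f_i):\ \sum_ia_i\zeta^{f_i}=\zeta\Big\},
\end{equation}
and $J=\infty$ outside the convex hull of $\MM$. The only zero of $J$ is $\zeta_*$.

\textup{(b)} For $g$ near $0$ the maximizer $f\in\PP(\X)$ in \eqref{eq:Gamma} is unique and $\nabla\Gamma(g)=\zeta^f$. In particular $\nabla\Gamma(0)=\zeta_*$.
\end{lemma}

\begin{proof}
The function $J$ is the biconjugate of a function that is continuous on the compact set $\MM$ and infinite elsewhere, so \eqref{eq:Jmix} follows from (A3) in the Appendix. By irreducibility $j$ vanishes only at constant $f$. This proves (a).

Near the constants $j$ is smooth, and $j(1+\phi)=\frac14\sum_\lambda\rho(\lambda)\DD_\lambda(\phi)+O(|\phi|^3)$. Its minimum on $\PP(\X)$ is therefore nondegenerate. For small $g$, all maximizers lie in a neighbourhood of the constant on which the objective is strictly concave. The maximizer is thus unique, and (A3) gives the gradient.
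\end{proof}

\subsection{The lower bound on error probabilities}

\begin{theorem}\label{thm:bound}
Every consistent algorithm has the following properties.
\begin{enumerate}
\item[\textup{(a)}] If $f>0$ and the events $G_T$, determined by time $T$, satisfy $\Pb^f(G_T)\to1$, then $\liminf_T\frac1T\log\Pb(G_T)\ge-j(f)$.
\item[\textup{(b)}] For every $g$, $\ \liminf_T\frac1T\log\E e^{T\ip g{\zeta_T}}\ge\Gamma(g)$.
\item[\textup{(c)}] If $\zeta_T$ satisfies a large deviation principle with a convex rate function $J'$, then $J'\le J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u=\sqrt f$ and $c_f(x,\lambda)=-A_\lambda u(x)/u(x)$. In the change of measure formula (A4) the product over the jumps of each walker telescopes. Up to time $T$, therefore,
\begin{equation}\label{eq:RN}
\frac{d\Pb^f}{d\Pb}=e^{T\ip{c_f}{\zeta_T}}\prod_{i=1}^M\frac{u(X^i_T)}{u(X^i_0)} .
\end{equation}
The product is bounded, and $\ip{c_f}{\zeta^f}=j(f)$. For $\eta>0$, consistency shows that $G_T\cap\{\ip{c_f}{\zeta_T}\le j(f)+\eta\}$ has $\Pb^f$-probability tending to one. By \eqref{eq:RN} its $\Pb$-probability is eventually at least $ce^{-T(j(f)+\eta)}$. This proves (a).

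Positive functions are dense in $\PP(\X)$, so (a) gives
\[
\liminf_T\frac1T\log\Pb(\zeta_T\in O)\ge-j(f)
\]
for every $f\in\PP(\X)$ and every open $O\ni\zeta^f$. Shrinking $O$ yields (b). It also yields $J'(\zeta^f)\le j(f)$, and (c) follows from \eqref{eq:Jmix} and convexity.
\end{proof}

\section{Large Deviations of the AWH Algorithm}\label{sec:ldp}

In this section there is one walker, with weights $\omega_t=p(\cdot|X_{t-},\vartheta_t)$. The notation $o(T)$ stands for a quantity bounded by a deterministic function of that order, uniformly over all paths of the walker.

\subsection{Calibration of the weight histogram}

\begin{definition}
A rule for choosing $\{\theta_n\}$ is \emph{calibrated} if
\begin{equation}\label{eq:slow}
\sum_{n\ge1:\,t_n\le T}\min\{1,|\theta_n-\theta_{n-1}|\}=o(T)
\end{equation}
and, for every bounded continuous $\psi:B\to\R$,
\begin{equation}\label{eq:cal}
\int_0^T\psi(\vartheta_t)(\omega_t-\rho)\,dt=o(T).
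\end{equation}
\end{definition}

These are statements about all paths, so they remain true in every tilted model.

\begin{lemma}\label{lem:local}
The localized AWH algorithm is calibrated.
\end{lemma}

\begin{proof}
Let $w=p(\cdot|x,\theta)$. Then $\log\sum_\lambda e^{\theta(\lambda)-E(x,\lambda)}$ equals $\ip{\theta-E(x,\cdot)}w$ plus the entropy of $w$. Hence $\ip\theta w\ge\max_\lambda\theta(\lambda)-C\ge c|\theta|-C$ for $\theta\in B$. Consequently
\[
(\theta_n,V_n)_\rho=\tau_n\ip{\theta_n}{h_n}\ge\tau_n(c|\theta_n|-C),\qquad|V_n|\le C\tau_n .
\]
The Gaussian kernel is positive definite, so
\[
Q_n=\sum_{k,l<n}\kappa(\theta_k,\theta_l)(V_k,V_l)_\rho\ge0,\qquad\sup_\theta|W_n(\theta)|\le\sqrt{Q_n},
\]
the latter by the Cauchy--Schwarz inequality. By \eqref{eq:local},
\[
Q_{n+1}-Q_n=2(W_n(\theta_n),V_n)_\rho+|V_n|^2\le\tau_n^2(C-c|\theta_n|).
\]
Summation gives
\begin{equation}\label{eq:Q}
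Q_n+c\sum_{k<n}\tau_k^2|\theta_k|\le Cn^{2\gamma+1}.
\end{equation}
Since $t_n$ is of order $n^{\gamma+1}$, both $\sqrt{Q_n}$ and $\tau_n$ are $o(t_n)$. Thus \eqref{eq:cal} holds for each $\psi=\kappa(\theta,\cdot)$. These functions span a dense subspace of $C_0(B)$, because a finite signed measure that annihilates them has zero Fourier transform. So \eqref{eq:cal} holds on $C_0(B)$.

By \eqref{eq:Q}, $\sum_{n/2\le k<n}\tau_k|\theta_k|\le Cn^{\gamma+1}$. Summing over dyadic ranges gives $\int_0^T|\vartheta_t|dt\le CT$. The fraction of time with $|\vartheta_t|>r$ is then at most $C/r$, which extends \eqref{eq:cal} to bounded continuous $\psi$. Finally, \eqref{eq:slow} holds because the number of updates is $o(T)$.
\end{proof}

The usual update is calibrated against gradient fields.

\begin{lemma}\label{lem:grad}
For the AWH algorithm with $0<\alpha<1$, the sequence $\{\theta_n\}$ stays in a deterministic compact set, \eqref{eq:slow} holds, and
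\begin{equation}\label{eq:grad}
\int_0^T\ip{\nabla U(\vartheta_t)}{\omega_t}\,dt=o(T)
\end{equation}
for every smooth $U:B\to\R$. In particular $\int_0^T(\omega_t-\rho)dt=o(T)$. If $|\LL|=2$, the algorithm is calibrated.
\end{lemma}

\begin{proof}
Put $y_n=\rho e^{-\theta_n}$, and let $\ell_n(x)$ be the fraction of batch $n$ spent at $x$. By \eqref{eq:awh},
\begin{equation}\label{eq:linear}
e^{c_n}y_{n+1}(\lambda)=(1-\varepsilon_n)y_n(\lambda)+\varepsilon_n\sum_x\frac{\ell_n(x)\,e^{-E(x,\lambda)}}{\sum_\sigma e^{\theta_n(\sigma)-E(x,\sigma)}} .
\end{equation}
This linear form of the update also appears in \cite{P21}. It shows that $y_n$ lies in the cone generated by the positive vectors $y_0$ and $e^{-E(x,\cdot)}$, $x\in\X$. The ratios of its entries are therefore bounded, and so is $\theta_n$.

Expanding the logarithm gives $\theta_{n+1}=\theta_n-\varepsilon_n(h_n/\rho-1)+O(\varepsilon_n^2)$. This implies \eqref{eq:slow} and
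\[
\ip{\nabla U(\theta_n)}{h_n}=\frac{U(\theta_n)-U(\theta_{n+1})}{\varepsilon_n}+O(\varepsilon_n).
\]
By summation by parts, the sum over $n<N$ is $O(N^\alpha+N^{1-\alpha})$, which proves \eqref{eq:grad}. Linear $U$ give the next claim. If $|\LL|=2$, then $B$ is a line and every smooth vector field on it is a gradient. Then \eqref{eq:grad} gives \eqref{eq:cal} for smooth $\psi$, and uniform approximation on a compact set gives the rest.
\end{proof}

\subsection{Exponential estimates}

It is convenient to replace $\theta$ by the probability vector $s=s(\theta)$ proportional to $e^{\theta-F}$. This is a bounded Lipschitz function of $\theta$, and
\[
p(\lambda|x,\theta)=w_s(\lambda|x)\doteq\frac{s(\lambda)p_\lambda(x)}{\pi_s(x)},\qquad\pi_s=\sum_\lambda s(\lambda)p_\lambda .
\]
These expressions are smooth on the closed simplex $\PP(\LL)$. For each $s\in\PP(\LL)$ the generator $A_su(x)=\sum_\lambda w_s(\lambda|x)A_\lambda u(x)$ is irreducible. It is reversible with respect to $\pi_s$, with Dirichlet form $\sum_\lambda s(\lambda)\DD_\lambda$.

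Let $H(s,g)$ be the principal eigenvalue of $A_s$ with the potential $\sum_\lambda w_s(\lambda|x)g(x,\lambda)$. A vector $b\in B$ is also regarded as a function of $(x,\lambda)$. By (A1),
\begin{align}
H(s,g+b)&=\max_{f\ge0,\ \pi_s(f)=1}\ \sum_\lambda s(\lambda)\Big[p_\lambda\big(f(g_\lambda+b(\lambda))\big)-\DD_\lambda(\sqrt f)\Big]\label{eq:H1}\\
&=\max_{f\ge0,\ \pi_s(f)=1}\ \Big\{\sum_\lambda h^{s,f}(\lambda)R_\lambda(\mu^f_\lambda)+\ip b{h^{s,f}}\Big\},\label{eq:H2}
\end{align}
where $h^{s,f}(\lambda)=s(\lambda)p_\lambda(f)$ defines a probability vector. When $h^{s,f}=\rho$, the objective is that of \eqref{eq:GammaR}. The function $H$ is smooth, and it is convex in its second argument. Its derivative in a direction $b\in B$ is $\ip b{h^{s,f}}$, evaluated at the unique maximizer $f$.

\begin{lemma}\label{lem:mart}
Assume \eqref{eq:slow}. Let $S\subset\PP(\LL)$ be a compact set containing all $s_t=s(\vartheta_t)$, and let $b:S\to B$ be Lipschitz with $H(s,g+b(s))\le\bar H$ on $S$. Assume also that $\int_0^T\ip{b(s_t)}{\omega_t}dt=o(T)$. Then, for $0\le T_1\le T_2\le T$,
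\[
\E\Big[\exp\int_{T_1}^{T_2}\ip{g(X_t,\cdot)}{\omega_t}\,dt\ \Big|\ \mathcal F_{T_1}\Big]\le e^{(T_2-T_1)\bar H+o(T)},
\]
where $\mathcal F_{T_1}$ is the history up to time $T_1$.
\end{lemma}

\begin{proof}
Let $u_s>0$ be the eigenvector for $H(s,g+b(s))$ whose entries sum to one. By (A1) and compactness, $\log u_s$ is bounded and Lipschitz on $S$. Applying the martingale in (A1) between consecutive updates shows that
\[
\Xi\cdot\exp\int_{T_1}^{T_2}\Big[\ip{g(X_t,\cdot)+b(s_t)}{\omega_t}-H(s_t,g+b(s_t))\Big]dt
\]
has conditional mean one. Here $\Xi$ is the product, over the intervals $[t',t'']$ into which the updates divide $[T_1,T_2]$, of the ratios $u_s(X_{t''})/u_s(X_{t'})$, with $s$ the value used on that interval. Grouping the two factors at each update time and using \eqref{eq:slow} gives $|\log\Xi|=o(T)$. The two assumptions on $b$ complete the proof.
\end{proof}

It remains to find multipliers $b$ for which $\bar H$ is close to $\Gamma(g)$.

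\begin{lemma}\label{lem:dual}
For every $g$ and $\eta>0$ there is a Lipschitz map $b:\PP(\LL)\to B$ with $H(s,g+b(s))\le\Gamma(g)+\eta$ for all $s$.
\end{lemma}

\begin{proof}
Fix $s$. The objective in \eqref{eq:H1} is affine in $b$, and it is continuous and concave in $f$ on a compact convex set. By the minimax theorem, the infimum over $b\in B$ may be taken first. For $h\in\PP(\LL)$, the infimum of $\ip bh$ over $B$ is $0$ if $h=\rho$ and $-\infty$ otherwise. Thus \eqref{eq:H2} gives
\[
\inf_{b\in B}H(s,g+b)=\sup_{f:\ h^{s,f}=\rho}\ \sum_\lambda\rho(\lambda)R_\lambda(\mu_\lambda^f)\le\Gamma(g),
\]
where $\sup\emptyset=-\infty$. By continuity, each $s$ has a neighbourhood on which a single vector $b$ gives $H<\Gamma(g)+\eta$. Take a finite subcover and combine these vectors with a Lipschitz partition of unity. The bound is preserved because $H$ is convex in $b$.
\end{proof}

For small $g$ the multiplier can be chosen to be a gradient.

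\begin{lemma}\label{lem:small}
For every compact $K\subset B$ there is $r>0$ such that, if $\|g\|_\infty\le r$, some quadratic function $U$ satisfies $H(s(\theta),g+\nabla U(\theta))\le\Gamma(g)$ for all $\theta\in K$.
\end{lemma}

\begin{proof}
Let $\theta_*\in B$ satisfy $s(\theta_*)=\rho$. Write $z=\theta-\theta_*$ and $s_z=s(\theta)$, which is proportional to $\rho e^z$. Let $Z\subset B$ be a closed ball about $0$, of positive radius, containing $K-\theta_*$. For $\beta\in B$ and $\eta>0$ consider $U=(\beta,z)_\rho-\eta|z|^2/2$, and put
\[
\Phi(g,\beta,z)=H(s_z,g+\beta-\eta z),\qquad G(g,\beta)=\max_{z\in Z}\Phi(g,\beta,z).
\]
We have $H(s,0)=0$, with maximizer $f=1$ and $h^{s,1}=s$. Hence $H(s,b)\ge\ip bs$ for all $b$, and $H(s,b)\le\ip bs+C|b|^2$ for $|b|\le1$. Moreover,
\begin{equation}\label{eq:mono}
\ip z{s_z}=\int_0^1\operatorname{Var}_{s_{tz}}(z)\,dt\ge c|z|^2,\qquad z\in Z .
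\end{equation}
Thus $\eta$ can be fixed so small that $\Phi(0,0,z)\le-c\eta|z|^2/2$ on $Z$. Then $z=0$ is the unique and nondegenerate maximizer of $\Phi(0,0,\cdot)$. As in Lemma \ref{lem:J}, there is $\delta>0$ such that $\Phi(g,\beta,\cdot)$ has a unique maximizer in $Z$ whenever $\|g\|_\infty\le\delta$ and $|\beta|\le\delta$. By (A3), $G$ is differentiable in $\beta$ at such points.

Next, $G(0,0)=0$. For $\beta\ne0$ and small $t>0$, the choice $z=t\beta$ and \eqref{eq:mono} give
\[
G(0,\beta)\ge(1-\eta t)\ip\beta{s_{t\beta}}>0 .
\]
Since $|G(g,\beta)-G(0,\beta)|\le\|g\|_\infty$, for sufficiently small $g$ the minimum of $G(g,\cdot)$ over $|\beta|\le\delta$ is attained at an interior point $\beta$. Let $z$ be the corresponding maximizer, and let $f$ be the maximizer in \eqref{eq:H2} for $H(s_z,g+\beta-\eta z)$. The derivative of $G$ in $\beta$ vanishes, so $\ip b{h^{s_z,f}}=0$ for all $b\in B$. This means that $h^{s_z,f}=\rho$. Therefore
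\[
G(g,\beta)=\sum_\lambda\rho(\lambda)R_\lambda(\mu^f_\lambda)\le\Gamma(g).\qedhere
\]
\end{proof}

\subsection{Optimality of ergodic averages and free energy differences}

\begin{theorem}\label{thm:ldp}
Every calibrated rule is consistent, and $\zeta_T$ satisfies the large deviation principle with speed $T$ and rate function $J$. Moreover $\frac1T\log\E e^{T\ip g{\zeta_T}}\to\Gamma(g)$ for every $g$. This applies to the localized AWH algorithm, and to the AWH algorithm with $0<\alpha<1$ when $|\LL|=2$.
\end{theorem}

\begin{proof}
Take $b$ from Lemma \ref{lem:dual}. Since $\ip{b(s)}\rho=0$, calibration gives $\int_0^T\ip{b(s_t)}{\omega_t}dt=o(T)$. By Lemma \ref{lem:mart}, and since $\eta$ is arbitrary,
\begin{equation}\label{eq:mgf}
\limsup_T\frac1T\log\E e^{T\ip g{\zeta_T}}\le\Gamma(g).
\end{equation}
By (A2) the large deviation upper bound holds with $J$. In particular $\zeta_T\to\zeta_*$ in probability, by Lemma \ref{lem:J}. The same reasoning applies to the weighted empirical measure of any subinterval of $[0,T]$ whose length is proportional to $T$, conditionally on the past and uniformly in it. It also applies in every tilted model. This proves consistency, and Theorem \ref{thm:bound}(b) turns \eqref{eq:mgf} into a limit.

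For the lower bound, let $O$ be open and let $\sum_ia_i\zeta^{f_i}\in O$ be a convex combination with all $a_i>0$. By continuity it may be assumed that all $f_i>0$. Divide $[0,T]$ into consecutive intervals of lengths $a_iT$, with weighted empirical measures $\zeta^{(i)}$. Let $\tilde\Pb$ be the law under which the rates are tilted by $f_i$ on the $i$th interval. By the previous paragraph, $\zeta^{(i)}\to\zeta^{f_i}$ in $\tilde\Pb$-probability. By \eqref{eq:RN},
\[
\frac1T\log\frac{d\tilde\Pb}{d\Pb}=\sum_ia_i\ip{c_{f_i}}{\zeta^{(i)}}+O(1/T)\longrightarrow\sum_ia_i\,j(f_i)
\]
in $\tilde\Pb$-probability. Since $\tilde\Pb(\zeta_T\in O)\to1$, it follows that
\[
\liminf_T\frac1T\log\Pb(\zeta_T\in O)\ge-\sum_ia_i\,j(f_i).
\]
Formula \eqref{eq:Jmix} gives the lower bound. The last statement follows from Lemmas \ref{lem:local} and \ref{lem:grad}.
\end{proof}

By the contraction principle, Theorem \ref{thm:ldp} gives large deviation principles for all ergodic averages and for the differences of $\hat F_T$. The next theorem treats the usual update for general $\LL$. Write $m^{a,f}=\sum_\lambda a(\lambda)\mu^f_\lambda$.

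\begin{theorem}\label{thm:awh}
The AWH algorithm with $0<\alpha<1$ is consistent, and $\frac1T\log\E e^{T\ip g{\zeta_T}}\to\Gamma(g)$ for all $g$ in a neighbourhood of $0$. For each $a\in\PP(\LL)$ there is $r_a>0$ such that every closed $D\subset\PP(\X)$ satisfies
\[
\limsup_T\frac1T\log\Pb(m^a_T\in D)\le-\min\Big\{r_a,\ \inf\{j(f):m^{a,f}\in D\}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $K$ be the compact set in Lemma \ref{lem:grad}, and take $U$ from Lemma \ref{lem:small}. On $s(K)$, the field $\nabla U$ is a Lipschitz function of $s$. By \eqref{eq:grad} and Lemma \ref{lem:mart}, the bound \eqref{eq:mgf} holds for small $g$. Since $\nabla\Gamma(0)=\zeta_*$, Chebyshev's inequality gives $\zeta_T\to\zeta_*$ in probability. The same holds in each tilted model, so the algorithm is consistent. Theorem \ref{thm:bound}(b) gives the limit.

Let $m_*=\sum_\lambda a(\lambda)p_\lambda$. For $\phi:\X\to\R$ with $m_*(\phi)=0$, put $g_\phi(x,\lambda)=a(\lambda)\phi(x)/\rho(\lambda)$ and
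\[
\Gamma_a(\phi)=\Gamma(g_\phi)=\max_f\{m^{a,f}(\phi)-j(f)\}.
\]
The parameter marginal of $\zeta_T$ tends to $\rho$ uniformly, so $\ip{g_\phi}{\zeta_T}=m^a_T(\phi)+o(1)$. Let $N$ be a closed ball about $0$ in the space of such $\phi$, so small that \eqref{eq:mgf} and Lemma \ref{lem:J}(b) apply to $g_\phi$. By (A2), $m^a_T$ satisfies the upper bound with the continuous function
\[
i(m)=\max_{\phi\in N}\{m(\phi)-\Gamma_a(\phi)\}.
\]
Since $\Gamma_a(\phi)=o(|\phi|)$, the only zero of $i$ in $\PP(\X)$ is $m_*$.

If $\phi\ne0$ and $f=1+t\phi$, then $m^{a,f}(\phi)=t\sum_\lambda a(\lambda)\operatorname{Var}_{p_\lambda}(\phi)+O(t^2)$ and $j(f)=O(t^2)$. Hence $\Gamma_a(\phi)>0$. For $m$ in a neighbourhood of $m_*$, the maximum defining $i(m)$ is therefore attained at an interior point $\phi$ of $N$. Differentiating there gives $m=m^{a,f}$, where $f$ is the maximizer for $\Gamma_a(\phi)$, and hence $i(m)=j(f)$. It remains to choose $r_a$ so small that $i(m)<r_a$ forces $m$ into this neighbourhood.
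\end{proof}

\begin{corollary}\label{cor:small}
Let the error $e_T$ and the function $e(f)$ be given either by
\[
e_T=\mu_{T,\lambda}(\psi)-p_\lambda(\psi),\qquad e(f)=\mu^f_\lambda(\psi)-p_\lambda(\psi),
\]
with $\psi$ not constant, or by
\[
e_T=\hat F_T(\lambda)-\hat F_T(\sigma)-F(\lambda)+F(\sigma),\qquad e(f)=\log\frac{p_\sigma(f)}{p_\lambda(f)},
\]
with $p_\lambda\ne p_\sigma$. For the AWH algorithm with $0<\alpha<1$ and all sufficiently small $\delta>0$,
\[
\lim_T\frac1T\log\Pb(|e_T|\ge\delta)=-\min\{j(f):|e(f)|\ge\delta\}.
\]
No consistent algorithm has a faster exponential decay, with any estimator that converges in probability to the correct value in every tilted model.
\end{corollary}

\begin{proof}
The error is a continuous function of $m^a_T$, with $a$ the point mass at $\lambda$ in the first case and $a=\rho$ in the second. Its value at $m^{a,f}$ is $e(f)$. In the second case this holds because, for $m^{\rho,f}$, equation \eqref{eq:mbar} is solved by $s(\lambda)\propto\rho(\lambda)/p_\lambda(f)$.

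The derivative of $e$ is nonzero at and near the constant function. The minimum therefore tends to $0$ with $\delta$, and Theorem \ref{thm:awh} gives the upper bound. For small $\delta$ a minimizer is close to the constant, so it can be approximated by positive $f$ with $|e(f)|>\delta$. Under such $\Pb^f$, the error of any estimator as in the statement converges to $e(f)$. Theorem \ref{thm:bound}(a) gives the lower bound for all these algorithms and estimators, including those of the AWH algorithm.
\end{proof}

\begin{remark}
The function $j(f)$ is linear in $\rho$, and $e(f)$ does not depend on $\rho$. The exponent in Corollary \ref{cor:small} is therefore concave in $\rho$. By \eqref{eq:Jmix}, so is the infimum of $J$ over any event described by the measures $\mu_{T,\lambda}$. For an optimal algorithm, the choice of target distribution is thus a concave maximization problem.
\end{remark}

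\section{Necessity of Learning}\label{sec:nec}

\subsection{Algorithms with finite memory}

For an algorithm with finite memory, (A1) and (A2) show that
\[
\Gamma'(g)=\lim_T\frac1T\log\E e^{T\ip g{\zeta_T}}
\]
exists and is real analytic. Moreover $\zeta_T$ satisfies the large deviation principle, and its rate function $J'$ is the convex conjugate of $\Gamma'$.

\begin{theorem}\label{thm:nec}
Every consistent algorithm with finite memory satisfies $J'\le J$ and $\Gamma'\ge\Gamma$. If the measures $p_\lambda$ are not all equal, then $\Gamma'(g)>\Gamma(g)$ for Lebesgue almost every $g$, and in particular $J'\ne J$.
\end{theorem}

\begin{proof}
The inequalities follow from Theorem \ref{thm:bound}. A probability vector $\zeta$ belongs to $\MM$ exactly when its parameter marginal is $\rho$ and the matrix $\zeta(x,\lambda)/p_\lambda(x)$ has rank one. Thus $\MM$ is the zero set in $\PP(\X\times\LL)$ of a polynomial $Q$, namely the sum of the squares of the marginal defects and of the $2\times2$ minors.

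Suppose that $\Gamma'(g)=\Gamma(g)$, and let $f$ be a maximizer in \eqref{eq:Gamma}. For every $\tilde g$,
\[
\Gamma'(\tilde g)\ge\Gamma(\tilde g)\ge\ip{\tilde g}{\zeta^f}-j(f)=\Gamma'(g)+\ip{\tilde g-g}{\zeta^f}.
\]
Hence $\nabla\Gamma'(g)=\zeta^f$ and $Q(\nabla\Gamma'(g))=0$.

If this happens on a set of positive measure, then the analytic function $Q\circ\nabla\Gamma'$ vanishes identically. The gradients of $\Gamma'$ are probability vectors, so they all lie in $\MM$. By (A3) they include the relative interior of the convex set $\{J'<\infty\}$. Since $\MM$ is closed, $\{J'<\infty\}\subset\MM$. The reverse inclusion follows from $J'\le J$. Consequently $\MM$ is convex.

Taking $f$ to be the indicator of a point shows that $\delta_x\otimes\rho\in\MM$ for each $x$. By convexity, $\MM$ contains the product of the uniform distribution on $\X$ and $\rho$. For the corresponding $f$, every $fp_\lambda$ is constant. The measures $p_\lambda$ are then all equal.
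\end{proof}

\subsection{The limit of many replicas}

Let $\Gamma_M$ and $J_M$ be the functions $\Gamma'$ and $J'$ for infinite swapping with $M$ walkers.

\begin{theorem}\label{thm:ins}
Let $\rho$ have rational entries, and let $M\to\infty$ through integers for which all $M\rho(\lambda)$ are integers. Then $J_M\le J$ for each $M$, and $J_M(\zeta)\to J(\zeta)$ for every $\zeta$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:nec} and conjugacy, it suffices to show that $\limsup_M\Gamma_M(g)\le\Gamma(g)$ for each $g$. Let $\Pi=\bigotimes_ip_{\lambda_i}$. By \eqref{eq:ins}, the process is reversible with respect to the symmetrization of $\Pi$. Its principal eigenvector is unique, and hence symmetric. For symmetric functions every permutation contributes equally to the variational formula in (A1), which gives
\begin{equation}\label{eq:GM}
\Gamma_M(g)=\frac1M\sum_{i=1}^M\E_{P_M}R_{\lambda_i}\big(P_M(x_i\in\cdot\mid x_k,\ k\ne i)\big).
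\end{equation}
Here $P_M=u^2\Pi$, with $u$ the normalized eigenvector.

Arrange the coordinates as an array $(x_{\lambda,k})$ with one row for each parameter. Under $P_M$ each row can be permuted separately without changing the law. Since $R_\lambda$ is concave, conditioning on fewer coordinates does not decrease the terms of \eqref{eq:GM}. For fixed $k$ and large $M$, therefore,
\begin{equation}\label{eq:GMk}
\Gamma_M(g)\le\sum_\lambda\rho(\lambda)\,\E_{P_M}R_\lambda\big(P_M(x_{\lambda,1}\in\cdot\mid x_{\lambda,2},\dots,x_{\lambda,k})\big).
\end{equation}
Pass to a subsequence that realizes the upper limit and along which all finite-dimensional distributions converge. By (A5) there are random measures $(\mu_\lambda)$ given which the entries of the limit array are independent, with law $\mu_\lambda$ in row $\lambda$.

The right side of \eqref{eq:GMk} is continuous in the finite-dimensional distributions, because $R_\lambda$ is bounded and continuous. In the limit array, the conditional law in \eqref{eq:GMk} tends almost surely to $\mu_\lambda$ as $k\to\infty$, by martingale convergence. Hence
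\begin{equation}\label{eq:GMlim}
\limsup_M\Gamma_M(g)\le\E\sum_\lambda\rho(\lambda)R_\lambda(\mu_\lambda).
\end{equation}

Let $\lambda\ne\sigma$, and let $G$ be an event that depends on finitely many entries other than $x_{\lambda,1}$ and $x_{\sigma,1}$. Since $u$ is symmetric, the ratio
\[
\frac{P_M(x_{\lambda,1}=x,\ x_{\sigma,1}=y,\ G)}{p_\lambda(x)p_\sigma(y)}
\]
is symmetric in $x$ and $y$. In the limit this shows that
\[
\Delta=\frac{\mu_\lambda(x)\mu_\sigma(y)}{p_\lambda(x)p_\sigma(y)}-\frac{\mu_\lambda(y)\mu_\sigma(x)}{p_\lambda(y)p_\sigma(x)}
\]
is orthogonal to every monomial in the entries of the random measures. It is then orthogonal to itself, so $\Delta=0$ almost surely. Thus the matrix $\mu_\lambda(x)/p_\lambda(x)$ has rank one, and $\mu_\lambda=\mu^f_\lambda$ for a random $f$ that does not depend on $\lambda$. By \eqref{eq:GammaR}, the right side of \eqref{eq:GMlim} is at most $\Gamma(g)$.
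\end{proof}

\subsection{Examples}

In all three examples $\rho$ is uniform. The first two have $|\LL|=2$, so the AWH algorithm with $0<\alpha<1$ has rate function $J$. Throughout, $\delta>0$ is small.

\begin{example}[Infinite swapping]
Let $\LL=\{1,2\}$ and $\X=\{0,1,2\}$, and write $\bar\lambda=3-\lambda$. Let $p_\lambda$ give the states $0,\lambda,\bar\lambda$ probabilities proportional to $1,1,\delta$. The nonzero rates are
\[
q_\lambda(\lambda,0)=q_\lambda(0,\lambda)=\delta^2,\qquad q_\lambda(\bar\lambda,0)=1,\qquad q_\lambda(0,\bar\lambda)=\delta .
\]
Consider the event that $\zeta_T$ gives the state $0$ mass at most $1/4$. The correct mass is close to $1/2$.

In infinite swapping with $M$ walkers, place half of them at $1$ and half at $2$. Compared with giving each walker the parameter equal to its state, any other assignment loses a factor of at least $\delta^{-2}$ in \eqref{eq:ins}. This configuration is therefore left at rate at most $C_M\delta^2$, with $C_M$ independent of $\delta$. The decay rate of the event is thus at most $C_M\delta^2$.

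On the other hand, if $\max f=1$, then $\zeta^f$ gives the state $0$ mass at least $(\min f)/3$, and
\[
j(f)\ge\frac\delta6\sum_{x=1,2}\big(\sqrt{f(x)}-\sqrt{f(0)}\big)^2\ge\frac\delta{48}(1-\min f)^2 .
\]
On the event, the average of $1-\min f_i$ in \eqref{eq:Jmix} is at least $1/4$. By Jensen's inequality, $J\ge\delta/768$ there. For each $M$ the ratio of the two decay rates is unbounded as $\delta\to0$.
\end{example}

\begin{example}[Fixed weights and the gain $1/n$]
Let $\X=\LL=\{1,2\}$, $p_\lambda(\lambda)=1-\delta$, $q_\lambda(x,y)=p_\lambda(y)$ and $X_0=2$. Consider the event that $\mu_{T,2}(1)\ge1/2$ or $\mu_{T,1}(2)\ge1/2$. The correct values are $\delta$. By \eqref{eq:Jmix} and the convexity of $I_\lambda$, on this event
\[
J\ge\tfrac14\big(\sqrt{1-\delta}-\sqrt\delta\big)^2\ge\tfrac15 .
\]

Suppose instead that $\theta$ is held fixed, say with $s(1)\ge s(2)$. Then $p(2|1,\theta)\le\delta$, and the state $1$ is left at rate at most $2\delta$. Moving there and staying produces the event. The decay rate is thus at most $2\delta$ for every fixed $\theta$, including the one given by the exact free energies.

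Now let $\alpha=1$ and $\eta=\delta^{2/3}/2$. Let the walker stay at $2$ until time $\eta T$, jump within one unit of time, and then stay at $1$. The first update makes the weights at the state $2$ equal to $\rho$, and they remain so until the jump. At that time the odds $p(2|1,\theta)/p(1|1,\theta)$ equal $\delta^2/(1-\delta)^2$. Each later batch at the state $1$ adds $2(1-2h_n(2))/(n+1)+O(n^{-2})$ to their logarithm. Up to factors that tend to one as $T\to\infty$ and then $\delta\to0$, it follows that $\omega_t(2)=\delta^2(t/\eta T)^2$ after the jump, and hence
\[
\zeta_T(1,2)=\tfrac43\delta^{2/3},\qquad\zeta_T(2,2)=\tfrac14\delta^{2/3}.
\]
So the event occurs. The integrated jump rate along these paths is at most $(\eta+\delta+\zeta_T(1,2))T+1$. With the gain $1/n$, the decay rate is therefore at most $2\delta^{2/3}$.
\end{example}

\begin{example}[The role of localization]
Theorem \ref{thm:ldp} does not extend to the usual update when $|\LL|=3$. Let $\X=\LL=\mathbb Z/3\mathbb Z$ and $e^{-E(x,\lambda)}=1+\delta1\{x=\lambda\}$, with all rates positive and $0<\alpha<1$. Put $g(x,\lambda)=1\{\lambda=x+1\}-1\{\lambda=x-1\}$. Uniformly in $f\in\PP(\X)$,
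\[
\ip g{\zeta^f}=\frac13\sum_\lambda\frac{f(\lambda-1)-f(\lambda+1)}{1+\delta f(\lambda)}=O(\delta^2).
\]
By \eqref{eq:linear}, for $n\ge1$ the vector $y_n$ is proportional to $1+\delta f_n$ with $f_n\in\PP(\X)$. A batch spent at $x$ moves $f_n$ towards the point mass at $x$ by a fraction of order $\varepsilon_n$. While the walker is at $x$,
\[
\ip{g(x,\cdot)}{\omega_t}=\frac\delta3\big(f_n(x-1)-f_n(x+1)\big)+O(\delta^2).
\]
Require that a batch starting at $x$ contains exactly one jump, to $x+1$, if $f_n(x)\ge3/4$, and no jump otherwise. Up to time $T$ this has probability at least $e^{-CT}$. The number of jumps tends to infinity and is $o(T)$.

On arrival at $x$, we have $f_n(x-1)-f_n(x+1)\ge1/2-o(1)$. While $f_n(x)<3/4$, these two entries are multiplied by a common factor of at least $1/4$. Hence $\ip g{\zeta_T}\ge\delta/24-O(\delta^2)-o(1)$. For small $\delta$ this keeps $\zeta_T$ at a positive distance from $\{J<\infty\}$, at finite exponential cost. The design parameter lags behind a circulating walker, and localization removes this effect.
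\end{example}

\appendix
\section{Standard Results}

\begin{itemize}
\item[(A1)] \emph{Principal eigenvalues} (Perron--Frobenius, compare \cite[Section 3.1]{DZ98}). Let $A$ be an irreducible generator on a finite set and $V$ a potential. The eigenvalue $H$ of $A+V$ with the largest real part is real and simple, and it has a positive eigenvector $u$. Both $H$ and the normalized $u$ are analytic in the matrix entries. The process $u(X_t)\exp\int_0^t(V(X_r)-H)dr$ is a martingale, so $\frac1T\log\E\exp\int_0^TV(X_t)dt\to H$. If $A$ is reversible with respect to $\pi$ and has Dirichlet form $\DD$, then
\[
H=\max\{\pi(Vf)-\DD(\sqrt f):f\ge0,\ \pi(f)=1\},
\]
and the unique maximizer is proportional to $u^2$.

\item[(A2)] \emph{Large deviation bounds} \cite[Theorems 2.3.6 and 4.5.3]{DZ98}. Let $Y_T$ take values in a compact subset of $\R^d$. If $\limsup_T\frac1T\log\E e^{T\ip g{Y_T}}\le\Gamma(g)$ for $g\in N$, then the upper bound for closed sets holds with the function $\sup_{g\in N}\{\ip gy-\Gamma(g)\}$. If the limit exists for all $g$ and is differentiable, then the large deviation principle holds with its convex conjugate.

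\item[(A3)] \emph{Convex analysis} \cite{R70,D67}. If a function is continuous on a compact subset of $\R^d$ and infinite elsewhere, then its biconjugate is its convex hull, and the infimum defining the hull is attained where it is finite. If a convex function on $\R^d$ is differentiable, then the range of its gradient contains the relative interior of the domain of its conjugate. If $\Phi(v,z)$ and $\nabla_v\Phi(v,z)$ are continuous and $z$ ranges over a compact set, then $\max_z\Phi(v,z)$ is differentiable wherever the maximizer is unique, with gradient $\nabla_v\Phi$ at that maximizer.

\item[(A4)] \emph{Change of intensities} \cite[Chapter VI]{B81}. Let a multivariate point process have bounded predictable intensities $\nu_k(t)$. Multiplying them by bounded positive predictable factors $r_k(t)$ changes the law up to time $T$ by the density
\[
\exp\Big(-\sum_k\int_0^T(r_k(t)-1)\nu_k(t)\,dt\Big)\prod_{(t,k)}r_k(t),
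\]
where the product is over the times $t\le T$ and types $k$ of the jumps.

\item[(A5)] \emph{Partial exchangeability} \cite[Section 3]{A85}. Consider finitely many infinite sequences with values in a finite set, whose joint law is invariant under separate finite permutations of each sequence. Given their limiting empirical measures, all entries are independent, and each is distributed according to the limiting measure of its own sequence.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{A85} D. J. Aldous. Exchangeability and related topics. In \emph{Lecture Notes in Math.} 1117, pages 1--198. Springer, 1985.

\bibitem{B60} R. R. Bahadur. On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a}, 22:229--252, 1960.

\bibitem{B81} P. Br\'emaud. \emph{Point Processes and Queues}. Springer, 1981.

\bibitem{BWZ25} A. Budhiraja, A. Waterbury, and P. Zoubouloglou. Large deviations for empirical measures of self-interacting Markov chains. \emph{Stochastic Process. Appl.}, 2025.

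\bibitem{D67} J. M. Danskin. \emph{The Theory of Max-Min}. Springer, 1967.

\bibitem{DZ98} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{DDN18} J. Doll, P. Dupuis, and P. Nyquist. A large deviations analysis of certain qualitative properties of parallel tempering and infinite swapping algorithms. \emph{Appl. Math. Optim.}, 78:103--144, 2018.

\bibitem{DLPD12} P. Dupuis, Y. Liu, N. Plattner, and J. D. Doll. On the infinite swapping limit for parallel tempering. \emph{Multiscale Model. Simul.}, 10:986--1022, 2012.

\bibitem{DW22} P. Dupuis and G.-J. Wu. Analysis and optimization of certain parallel Monte Carlo methods in the low temperature limit. \emph{Multiscale Model. Simul.}, 20:220--249, 2022.

\bibitem{FJKLS15} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre, and G. Stoltz. Convergence of the Wang--Landau algorithm. \emph{Math. Comp.}, 84:2297--2327, 2015.

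\bibitem{FV98} D. P. Foster and R. V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85:379--390, 1998.

\bibitem{HLNW25} H. Hult, A. Lindhe, P. Nyquist, and G.-J. Wu. A weak convergence approach to large deviations for stochastic approximations. arXiv preprint, 2025.

\bibitem{HW21} H. Hult and G.-J. Wu. Almost sure convergence of the accelerated weight histogram algorithm. arXiv preprint, September 2021.

\bibitem{KF08} S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. \emph{J. Comput. System Sci.}, 74:115--130, 2008.

\bibitem{K12} M. K.-H. Kiessling. The Hartree limit of Born's ensemble for the ground state of a bosonic atom or ion. \emph{J. Math. Phys.}, 53:095223, 2012.

\bibitem{L12} J. Lidmar. Improving the efficiency of extended ensemble simulations: the accelerated weight histogram method. \emph{Phys. Rev. E}, 85:056708, 2012.

\bibitem{LLH14} V. Lindahl, J. Lidmar, and B. Hess. Accelerated weight histogram method for exploring free energy landscapes. \emph{J. Chem. Phys.}, 141:044110, 2014.

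\bibitem{MLLV19} A. Martinsson, J. Lu, B. Leimkuhler, and E. Vanden-Eijnden. The simulated tempering method in the infinite switch limit with adaptive weight learning. \emph{J. Stat. Mech.}, 013207, 2019.

\bibitem{P21} C. Predescu, M. Snarski, A. Robinson-Mosher, D. Sritharan, T. Szalay, and D. E. Shaw. Times Square sampling: an adaptive algorithm for free energy estimation. arXiv:2112.05109, 2021.

\bibitem{R70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SC08} M. R. Shirts and J. D. Chodera. Statistically optimal analysis of samples from multiple equilibrium states. \emph{J. Chem. Phys.}, 129:124105, 2008.

\bibitem{SW86} R. H. Swendsen and J.-S. Wang. Replica Monte Carlo simulation of spin-glasses. \emph{Phys. Rev. Lett.}, 57:2607--2609, 1986.

\bibitem{T17} Z. Tan. Optimally adjusted mixture sampling and locally weighted histogram analysis. \emph{J. Comput. Graph. Statist.}, 26:54--65, 2017.

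\bibitem{VTS05} V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In \emph{Proceedings of AISTAT}, pages 365--372, 2005.

\bibitem{WL01} F. Wang and D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.}, 86:2050--2053, 2001.

\end{thebibliography}

\end{document}
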